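# Speed limits for contracting tubes in Lyapunov redesign – The role of relative degree and controller regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability criterion of Tietze, Wulff and Reger for Lyapunov redesign tracking control encloses the solution in a tube whose size obeys a scalar comparison equation. We ask how fast this tube can contract, asymptotically and for vanishing saturation parameter, when the nominal feedback, the Lyapunov function and the comparison functions are all chosen freely. Suppose that the relative degree is $n\ge3$ and that the redesign term is Hölder continuous at the origin with exponent $\beta\in(0,1]$. Then the best rate is $\beta^{-1}\kappa^{-(1+\beta)n}$ up to factors polynomial in $n$, where $\kappa=e^{2G/\pi}\approx1.79$ and $G$ is Catalan's constant. Both hypotheses are needed: arbitrarily large rates are attainable for $n\le2$, and for every $n$ if no Hölder exponent is prescribed. The limit is a property of the comparison equation. The closed loop itself can be arbitrarily fast.

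## 1 Introduction

Lyapunov redesign adds to a nominal feedback a saturated term that dominates a matched perturbation [2, Ch. 14]. Tietze, Wulff and Reger [1] showed that it tracks nonconstant references even if the perturbation is only locally bounded. Their criterion requires a tube around the reference to stay in the region where the perturbation bound holds. It improves on invariant sets because the tube contracts, with a level governed by $\dot\nu=-\alpha_3(\alpha_2^{-1}(\nu))+\mu/4$. Since the input is unconstrained and the nominal design is free, one might expect that any contraction rate can be arranged.

Estimates of this form are known to be conservative for a *given* system. For linear systems, the best quadratic one comes from the Lyapunov equation with right-hand side $-I$ [3]. For power-type bounds, Jagt and Peet [4] quantify how the classical conditions underestimate rational decay rates by powers of the overshoot. Guo, Tie and Quan [5] characterise the comparison functions that transfer exponential decay to the state, and Fan, Pan and Werner [6] study limits on certified decay caused by input bounds. Peaking results [7], [8] bound the overshoot that accompanies a given rate, but not the rate. We know of no earlier bound that holds simultaneously for all feedbacks, Lyapunov functions and comparison functions.

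**Contribution:** Let $\Lambda(n,\beta)$ be the supremum of the asymptotic contraction rates of the tube of [1] at relative degree $n$. It is taken over all designs whose redesign term is $\beta$-Hölder at the origin, where $\beta=0$ imposes no condition. We prove that $\Lambda(n,\beta)$ is finite if and only if $n\ge3$ and $\beta>0$. For $n\ge3$ and $\beta\in(0,1]$,

$$\frac{1}{18n^3}\le\beta\,\kappa^{(1+\beta)n}\,\Lambda(n,\beta)\le24n^4,\qquad \kappa=e^{2G/\pi},\quad G=0.9159\ldots$$

Thus, for Lipschitz controllers the best rate decays roughly like $3.21^{-n}$. For $n\ge3$, no such controller improves on the best linear-quadratic design by more than a factor $6n^4$. In contrast, for $n=2$, the case illustrated in [1], quadratic Lyapunov functions are limited to the rate $1/2$, while nonlinear Lipschitz designs reach any rate.

The constant $\kappa$ is known from Kalyabin's work on Sobolev extrapolation and extension [9], [10], and the auxiliary estimates in the Appendix are of that type. Our construction rests on the degeneracy of $L^m$ norms of derivatives for $m<1$, studied by Peetre [11]. We realise it by static feedback, using convex integration [12], integrator backstepping [13] and the uniting of Lyapunov functions, cf. [14].

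**Structure:** Section 2 recalls the tube and defines its rate. Section 3 proves the speed limit, constructs fast tubes and treats two special cases. Section 4 gives numerical values.

## 2 Problem Definition

As in [1], the plant is

$$\dot\xi=A\xi+B\big(a(\xi,\eta)+b(\xi,\eta)u+\Delta(\xi,\eta,t)\big),\qquad\dot\eta=q(\xi,\eta),\qquad y=\xi_1,$$

where $Ax+Bv=(x_2,\dots,x_n,v)$. The function $b$ is bounded away from zero and the internal dynamics are input-to-state stable. The bound $|\Delta|\le\delta$ holds on $\mathcal D\times\mathcal P$, where $\mathcal D$ is open and bounded and $\mathcal P$ is a sufficiently large sublevel set of an ISS-Lyapunov function. With the tracking error $x=\xi-\xi_\mathrm d$, the control is

$$u=b^{-1}\big(-a+y_\mathrm d^{(n)}+v_\mathrm N(x)+v_\mathrm L(x)\big),\qquad v_\mathrm L=-\rho\,\mathrm{sat}(\rho w/\mu),\qquad w=\partial V/\partial x_n,\tag{1}$$

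where $\mu,\rho>0$ and $\rho\ge\delta$. We write $|\cdot|$ for the Euclidean norm and $\dot V(x,v)=\nabla V(x)\cdot(Ax+Bv)$. A *trajectory* is a solution of $\dot x=Ax+Bv$ with a continuous input $v$.

**Definition 1 (Design).** A design consists of a locally Lipschitz $v_\mathrm N$ with $v_\mathrm N(0)=0$, a function $V\in C^1(\mathbb R^n)$, and functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\alpha_3\in\mathcal K$ such that, for all $x$,

$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad\dot V(x,v_\mathrm N(x))\le-\alpha_3(|x|).\tag{2}$$

It has *order* $\beta\in[0,1]$ if $w(x)=O(|x|^\beta)$ as $x\to0$.

These are the designs admitted in [1], and all of them have order $0$. Near the origin $v_\mathrm L=-\rho^2w/\mu$, so order $\beta$ means that $v_\mathrm L$ is $\beta$-Hölder at the origin. In particular, a locally Lipschitz $v_\mathrm L$ has order $1$.

Given $c_0>0$ and $\mu\ge0$, let $\nu_\mu$ solve

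$$\dot\nu_\mu=-\alpha_3\big(\alpha_2^{-1}(\nu_\mu)\big)+\mu/4,\qquad\nu_\mu(0)=c_0.\tag{3}$$

The tube is

$$\mathcal V_\mu(t)=\big\{\xi\mid V(\xi-\xi_\mathrm d(t))\le\nu_\mu(t)\big\}.\tag{4}$$

The main theorem of [1] states the following. If $\mu>0$ and $\mathcal V_\mu(t)\subseteq\mathcal D$ for all $t\ge0$, then every solution starting in $\mathcal V_\mu(0)\times\mathcal P$ remains in $\mathcal V_\mu(t)\times\mathcal P$.

Arbitrary precision is obtained in [1] by fixing the design and decreasing $\mu$. The right-hand side of (3) is decreasing in $\nu_\mu$, so forward solutions are unique and $\nu_\mu\downarrow\nu_0$ as $\mu\downarrow0$. The limit $\nu_0$ falls from a level $c$ to a level $c'>0$ in the time

$$\int_{c'}^{c}\frac{ds}{\alpha_3(\alpha_2^{-1}(s))}.\tag{5}$$

**Definition 2 (Contraction Rate).** The rate of a design is

$$\lambda=\liminf_{t\to\infty}\frac{-\ln R(t)}{t},\qquad R(t)=\max\{|x|\mid V(x)\le\nu_0(t)\}.$$

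We denote by $\Lambda(n,\beta)$ the supremum of $\lambda$ over all designs of order $\beta$.

Changing $c_0$ only shifts time, so $\lambda$ does not depend on $c_0$. Our goal is to determine $\Lambda(n,\beta)$.

## 3 Main Results

We first bound $\Lambda$ from above and then construct designs that match the bound. Relative degree two and quadratic Lyapunov functions are treated last.

### 3.1 The Speed Limit

For $n\ge3$, some unit vectors cannot be steered to the origin without an excursion of definite $L^1$ size.

**Lemma 3.** Let either $n\ge3$ and $(M,K)=(1.01,\,1/8)$, or $n\ge9$ and

$$M=\frac{\kappa^n}{13n\sqrt{\ln n}},\qquad K=\frac{\kappa^n}{8n}.\tag{6}$$

Then $M>1$, and there is a unit vector $x_0$ such that every trajectory from $x_0$ that tends to zero satisfies

$$I:=\int_{\{t\,\mid\,|x(t)|\ge M\}}|x(t)|\,dt\ge K.\tag{7}$$

*Proof.* i) For the first pair, take $x_0=(1,1,0,\dots,0)/\sqrt2$ and $\Phi=x_1+x_2$. Then $\dot\Phi=x_2+x_3$, so $|\dot\Phi|\le\sqrt2|x|$. Whenever $\dot\Phi\le0$,

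$$\Phi\le\Phi-\tfrac12\dot\Phi=x_1+\tfrac12x_2-\tfrac12x_3\le\sqrt{3/2}\,|x|.$$

Until $\Phi$ first falls from $\sqrt2$ to $M\sqrt{3/2}$, it can therefore decrease only while $|x|\ge M$. Hence $\sqrt2\,I\ge\sqrt2-M\sqrt{3/2}$, which gives $I>1/8$.

ii) The value of $M$ in (6) exceeds $1$ at $n=9$ and increases with $n$. Let $\Pi$ and $p_n=\lambda_{\max}(\Pi)$ be as in the Appendix. Let $z_0$ be a unit eigenvector for $p_n$, let $x^*$ be the optimal trajectory from $z_0$, and put $x_0=(z_0,0)$.

Polarising (16) gives $\frac{d}{dt}(z^{*\top}\Pi z)=-x^{*\top}x$, so $\int_0^\infty x^{*\top}x\,dt=p_n$. We have $\|x^*\|_{L^2}^2=p_n$. Lemma 14 b) and the Cauchy–Schwarz inequality then yield $\|x^*\|_{L^\infty}\le\sqrt{2np_n}$ and $\|x^*\|_{L^1}\le\sqrt{6np_n\ln n}$. Splitting the integral at $|x|=M$, we obtain

$$p_n\le M\sqrt{6np_n\ln n}+\sqrt{2np_n}\,I.$$

Since $\kappa^{2n}\le7np_n$ by Lemma 14 a), the first term is at most $p_n/2$. Thus $I\ge\sqrt{p_n/(8n)}\ge K$. ∎

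**Theorem 4 (Speed Limit).** Let $n\ge3$, $\beta\in(0,1]$ and

$$\bar\Lambda=\beta^{-1}\min\big\{8,\ 24n^4\kappa^{-(1+\beta)n}\big\}.\tag{8}$$

For every design of order $\beta$ and every $c_0>0$, there is $\varrho>0$ such that $\mathcal V_\mu(t)$ contains the ball of radius $\varrho e^{-\bar\Lambda t}$ around $\xi_\mathrm d(t)$ for all $t\ge0$ and all $\mu\ge0$. In particular, $\Lambda(n,\beta)\le\bar\Lambda$.

*Proof.* Let $(M,K)$ be a pair from Lemma 3, and put

$$\hat\alpha(r)=\max_{|x|\le r}V(x),\qquad g(r)=\frac{\hat\alpha(r)}r,\qquad T(r)=\int_{\hat\alpha(r)}^{c_0}\frac{ds}{\alpha_3(\alpha_2^{-1}(s))}.$$

By (5) and $\nu_\mu\ge\nu_0$, the tube contains the ball of radius $r$ whenever $t\le T(r)$. We show that i) $g$ must decrease as $r\to0$ and ii) each decrease costs time. In iii) we add up these costs. Constants $C\ge0$ may depend on the design, $c_0$, $\beta$ and $(M,K)$, but not on $r$.

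i) Given $|\bar x|\le1$, Hermite interpolation provides a trajectory from $0$ to $\bar x$ on $[0,1]$ with $|x|+|v|\le C|\bar x|$. Along it,

$$\tfrac{d}{dt}V=\dot V(x,v_\mathrm N(x))+w(x)\big(v-v_\mathrm N(x)\big)\le C|\bar x|^{1+\beta}.$$

Hence

$$g(r)\le Cr^\beta\quad\text{for }r\le1.\tag{9}$$

ii) For $r\le1$, the nominal closed-loop trajectory from $rx_0$ tends to zero and satisfies $|x|\le\bar R:=\alpha_1^{-1}(\alpha_2(1))$. Applying (7) to $x/r$ gives $\int_{\{|x|\ge Mr\}}|x|\,dt\ge Kr$. In particular, $Mr\le\bar R$. Let $r^+$ minimise $\alpha_3(s)/s$ over $[Mr,\bar R]$. By (2),

$$\hat\alpha(r)\ge V(rx_0)\ge\int_0^\infty\alpha_3(|x|)\,dt\ge Kr\,\frac{\alpha_3(r^+)}{r^+}.$$

For $s\le\hat\alpha(r^+)$ we have $\alpha_2^{-1}(s)\le r^+$. Consequently,

$$T(r)-T(r^+)\ge\frac{\hat\alpha(r^+)-\hat\alpha(r)}{\alpha_3(r^+)}\ge K\frac r{r^+}\Big(\frac{\hat\alpha(r^+)}{\hat\alpha(r)}-1\Big)\ge K\Big(\frac{g(r^+)}{g(r)}-1\Big).\tag{10}$$

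iii) Let $r_0=r\le1$ and $\ell=\ln(1/r)$. Define $r_{j+1}=r_j^+$ up to the first index $J$ with $r_J>1$. Then $J\le1+\ell/\ln M$ and $r_J\le\bar R$. By (9), the ratios $\zeta_j=g(r_{j+1})/g(r_j)$ satisfy $\sum_j\ln\zeta_j\ge\beta\ell-C$.

Put $\zeta=M^\beta$. The inequality $\ln(\zeta_j/\zeta)\le\zeta_j/\zeta-1$ reads

$$\zeta_j-1\ge\zeta\ln\zeta_j-(\zeta\ln\zeta-\zeta+1),$$

where the bracket is nonnegative. Summing (10) and using $T(r_J)\ge T(\bar R)$ gives

$$T(r)\ge K\Big(\zeta\beta-\frac{\zeta\ln\zeta-\zeta+1}{\ln M}\Big)\ell-C=\frac{\ell}{\bar\lambda}-C,\qquad\bar\lambda=\frac{\ln M}{K(M^\beta-1)}.\tag{11}$$

Thus the tube contains the ball of radius $e^{-\bar\lambda(t+C)}$ at time $t$.

It remains to compare $\bar\lambda$ with (8). The first pair gives $\bar\lambda\le8/\beta$. This settles $3\le n\le8$, where $\kappa^{2n}\le3n^4$ and the minimum in (8) equals $8$. For $n\ge9$ we also use the pair (6). The inequalities $s/(e^s-1)\le(1+s)e^{-s}$ and $1+\ln M\le0.6n$ give

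$$\bar\lambda\le\frac{1+\ln M}{\beta KM^\beta}\le\frac{63n^3\sqrt{\ln n}}{\beta\,\kappa^{(1+\beta)n}}\le\frac{24n^4}{\beta\,\kappa^{(1+\beta)n}}.\qquad∎$$

The theorem has two consequences that hold for every $\mu$. The tube cannot certify the precision $r_\infty$ before the time $\ln(\varrho/r_\infty)/\bar\Lambda$. Moreover, the criterion of [1] rejects every reference whose distance from the boundary of $\mathcal D$ drops to $\varrho e^{-\bar\Lambda t}$ at some time $t$.

**Remark 5 (Scope).** The limit concerns equation (3), with the Euclidean norm used in [1], and not the closed loop. For every $\lambda>0$ there is a linear feedback with a quadratic $V$ such that $\dot V\le-2\lambda V$. The proof in [1] then also works with $\dot\nu=-2\lambda\nu+\mu/4$ in place of (3), and gives the rate $\lambda$. Theorem 4 shows that no design of prescribed positive order can replace this change of the analysis.

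**Remark 6 (Dependence on the Design).** The constant $\varrho$ is not uniform over designs. For the quadratic $V$ of Remark 5, the function $\ln(1+V/\varepsilon)$ lets (3) contract quickly until the radius is of order $\sqrt\varepsilon$. A design that is retuned for each precision can therefore postpone the slow phase.

### 3.2 Fast Tubes via Alternating Growth

Estimate (10) charges time only for the decrease of $\hat\alpha(r)/r$. This suggests that scales on which $V$ grows sublinearly can be crossed almost for free. We prove this, and then alternate such scales with just enough superlinear ones to obtain order $\beta$.

A function $f$ on $\mathbb R^k\setminus\{0\}$ has *degree* $m>0$ to the *base* $Q>1$ if $f(Qx)=Q^mf(x)$. We set $f(0)=0$, and the base is $2$ unless stated otherwise. The ratio $f/|x|^m$ is a function on the compact manifold obtained by identifying $x$ with $Qx$. Hence $C^1$ functions of degree $m$ have smooth $C^1$ approximations of the same degree, and strict inequalities survive approximation. A $C^1$ function of degree $1$ is globally Lipschitz, and one of degree $m>1$ belongs to $C^1(\mathbb R^k)$.

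A *feedback* is now a smooth function of degree $1$. A *control Lyapunov function* (CLF) is a positive $C^1$ function $V$ of some degree such that $\dot V(x,v(x))<0$ for some feedback $v$ and all $x\ne0$. Here $\dot V$ refers to the chain of length $k$. We use Artstein's selection argument [15] in the following form.

**(S)** Consider finitely many inequalities $\dot V_i(x,v)<-\ell_i(x)$, with $\ell_i$ continuous and of the same degree as $V_i$. If they have a common solution $v\in\mathbb R$ at each $x\ne0$, then some feedback solves them all.

Indeed, a solution $\bar v$ at $\bar x$ gives the local solution $\bar v|x|/|\bar x|$. The inequalities are affine in $v$, so a partition of unity on the compact quotient combines these local solutions.

Suppose that $V,\alpha_2,\alpha_3$ have degree $m>1$ to the base $Q$ and satisfy (2) with a feedback and $\alpha_1(r)=cr^m$. They form a design of every order $\beta\le\min\{m-1,1\}$. The radius $\alpha_2^{-1}(\nu_0(t))$ is comparable to $R(t)$, so (5) gives

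$$\lambda=\ln Q\Big/\int_1^Q\frac{d\alpha_2(r)}{\alpha_3(r)}.\tag{12}$$

Two CLFs are *adjacent* if they share a feedback, and *linked* if they are joined by a finite sequence of adjacent CLFs. A CLF is adjacent to its positive powers and multiples, and to all $C^1$-close functions of the same degree.

All quadratic CLFs are linked. Indeed, each has a linear feedback by Finsler's lemma. Each stabilising gain has a quadratic Lyapunov function that also serves all nearby gains, and the stabilising gains form a connected set. We call a CLF *tame* if it is linked to the quadratic ones.

**Lemma 7 (Adding an Integrator).** Let $W$ be a CLF of degree $m$ on $\mathbb R^k$ with feedback $\psi$, and let $\varepsilon>0$. For $x=(z,x_{k+1})$, put

$$V=\big(W(z)^{4/m}+\varepsilon U\big)^{m/4},\qquad U=\int_{\psi(z)}^{x_{k+1}}\big(s^3-\psi(z)^3\big)\,ds.\tag{13}$$

Then $V$ is a CLF of degree $m$ on $\mathbb R^{k+1}$. The derivative $\partial V/\partial x_{k+1}$ has the sign of $x_{k+1}-\psi(z)$, and $\dot V(x,v)=\dot W(z,\psi(z))$ where it vanishes. These claims hold for every base. For base $2$, if $W$ is tame, so is $V$.

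*Proof.* The functions $W^{4/m}$, $\psi^3$ and $\psi^4$ belong to $C^1(\mathbb R^k)$. Moreover, $U\ge0$, with equality exactly on the graph $x_{k+1}=\psi(z)$, where also $\nabla U=0$. Together with (S), this gives all claims except tameness.

Two functions (13) with the same $\psi$ are adjacent by the sign property and (S). Two feedbacks for the same $W$ are joined by a segment of such feedbacks. This segment yields a $C^1$-continuous path of CLFs (13), whose ends are linked by compactness. Hence linked functions $W$ have linked extensions. Finally, for quadratic $W$ and linear $\psi$, the sign property makes (13) adjacent to the quadratic CLF $W+(x_{k+1}-\psi)^2$. ∎

The next lemma is the central step. Below degree one, a CLF can pay for its own input at the cost of a constant factor. The input is concentrated into short pulses, which are triggered by the last coordinate.

**Lemma 8.** Let $0<m<1$, and let $V_0$ be a CLF of degree $m$ on $\mathbb R^k$ with a feedback $v_0$ such that $\dot V_0(x,v_0(x))<-|x|^m$. Then there are a CLF $V\le3V_0$ of degree $m$, linked to $V_0$, and a feedback $v$ such that

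$$\dot V(x,v(x))<-|x|^m-|v(x)|^m\quad\text{for all }x\ne0.$$

*Proof.* By approximation, it suffices to treat smooth $V_0$ and to obtain $V\le\frac52V_0$. We work on the compact shell $S=\{1\le V_0\le2^m\}$, whose dilates $2^jS$ cover $\mathbb R^k\setminus\{0\}$. Let $\Sigma=\{V_0=1\}$. We i) obtain the claim near $\Sigma\cup2\Sigma$, ii) solve an averaged problem, and iii) realise its solution by fast oscillation.

i) Choose a smooth $f'\ge1$ on $(0,\infty)$ with $f'(2^ms)=f'(s)$. Let it equal $1$ except for high, narrow spikes at the points $2^{mj}$. We can make $f'(1)$ arbitrarily large while keeping $f(s)=\int_0^sf'\le2s$.

Then $V_1=f(V_0)\le2V_0$ has degree $m$, is adjacent to $V_0$, and satisfies $\dot V_1(x,v_0)<-|x|^m$. For large $f'(1)$, it also satisfies $\dot V_1(x,v_0)<-|x|^m-|v_0|^m$ on $\Sigma\cup2\Sigma$.

Take a smooth $\chi:S\to[0,1]$ that vanishes near $\Sigma\cup2\Sigma$ and equals $1$ wherever the last inequality fails. By compactness, there is $\varepsilon>0$ with

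$$\dot V_1(x,v_0)+(1-\chi)^{1-m}|v_0|^m\le-|x|^m-3\varepsilon^m\quad\text{on }S.\tag{14}$$

ii) Choose a smooth $1$-periodic $\phi>0$ with mean $1$ and $\max_S|v_0|^m\int_0^1\phi^{1-m}\le\varepsilon^m$. This is achieved by concentrating nearly all of its mass on a short interval. The smooth function $\sigma(s)=s(\varepsilon^2+s^2)^{m/2-1}$ satisfies

$$|s|^m-\varepsilon^m\le s\,\sigma(s)\le|s|^m.$$

With $w_1=\partial V_1/\partial x_k$, define on $S\times\mathbb R$

$$h(x,\tau)=1-\chi(x)+\chi(x)\phi(\tau),\qquad\tilde v=v_0/h,$$

$$\bar\sigma(x)=\int_0^1\sigma(\tilde v)\,d\tau,\qquad\tilde w=(w_1+\bar\sigma)h-\sigma(\tilde v).$$

The mean of $\tilde w$ over $\tau$ is $w_1$. Where $\chi=0$, we have $(\tilde v,\tilde w)=(v_0,w_1)$. Since $s\mapsto s^{1-m}$ is subadditive,

$$\bar\sigma v_0=\int_0^1h\,\tilde v\,\sigma(\tilde v)\,d\tau\le|v_0|^m\int_0^1h^{1-m}d\tau\le(1-\chi)^{1-m}|v_0|^m+\varepsilon^m.$$

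Now $\tilde w\tilde v=w_1v_0+\bar\sigma v_0-\tilde v\sigma(\tilde v)$, so (14) gives

$$\nabla V_1\cdot Ax+\tilde w\tilde v\le-|x|^m-|\tilde v|^m-\varepsilon^m.\tag{15}$$

iii) The function $H(x,\tau)=\int_0^\tau(\tilde w(x,s)-w_1(x))\,ds$ is smooth and periodic in $\tau$. Put

$$V(x)=V_1(x)+N^{-1}H(x,Nx_k),\qquad v(x)=\tilde v(x,Nx_k).$$

Uniformly on $S$, the function $V$ and its first $k-1$ partial derivatives differ from those of $V_1$ by $O(1/N)$. The last partial derivative is $\tilde w(x,Nx_k)+O(1/N)$. The last entry of $Ax$ is zero, and $v$ is bounded independently of $N$. For large $N$, (15) therefore yields the required inequality, and $V$ satisfies $0<V\le\frac52V_0$ on $S$. Since $(V,v)=(V_1,v_0)$ near $\Sigma\cup2\Sigma$, both functions extend smoothly by scaling.

It remains to show that $V$ and $V_1$ are adjacent. For large $N$, the terms $\nabla V\cdot Ax$ and $\nabla V_1\cdot Ax$ differ by less than $|x|^m$. If both are negative, the input $0$ decreases both functions. Otherwise both exceed $-|x|^m$, which forces $v\,\partial V/\partial x_k<0$ and $v_0w_1<0$. As $v$ and $v_0$ have the same sign, a large multiple of $v_0$ then decreases both functions. Now apply (S). ∎

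**Lemma 9.** For all $k\ge1$, $m\in(0,1)$ and $\varepsilon>0$, there are a tame CLF $V$ of degree $m$ on $\mathbb R^k$ and a feedback $v$ with $V\le\varepsilon|x|^m$ and $\dot V(x,v(x))<-|x|^m$ for $x\neq0$.

*Proof.* For $k=1$, take $V=\varepsilon|x|^m$ and $v=-2x/(m\varepsilon)$.

Assume the claim for $k$, and apply it with $\varepsilon/4$. Lemma 8 gives a tame $W\le\frac34\varepsilon|z|^m$ and a feedback $\psi$ with

$$\dot W(z,\psi(z))<-|z|^m-|\psi(z)|^m\le-|(z,\psi(z))|^m.$$

For a small coefficient of $U$, the tame function (13) satisfies $V\le\varepsilon|x|^m$. The inequality $\dot V(x,v)<-|x|^m$ holds on the graph of $\psi$. It is solvable elsewhere because $\partial V/\partial x_{k+1}\ne0$. Apply (S). ∎

These functions are not differentiable at the origin, so they are not yet designs. We now interlace them with a function of higher degree.

**Lemma 10.** Let $V_-$ and $V_+$ be linked CLFs on $\mathbb R^n$ with degrees $m_-\le m_+$ and feedbacks $v_\pm$. Suppose that, for some $T_\pm>0$ and all $x\ne0$,

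$$V_\pm\le|x|^{m_\pm},\qquad\dot V_\pm(x,v_\pm(x))<-\frac{m_\pm}{T_\pm}|x|^{m_\pm}.$$

Let $\beta\in(0,1]$, and let $\theta\in(0,1)$ be rational with $m:=\theta m_++(1-\theta)m_-\ge1+\beta$. Then

$$\Lambda(n,\beta)\ge\big(\theta T_++(1-\theta)T_-\big)^{-1}.$$

*Proof.* We i) build transitions between the two functions, ii) insert them at widely separated scales, and iii) evaluate the rate.

i) Let $V_1,\dots,V_J$ be a sequence of adjacent CLFs. Put $\underline c_1=0$ and $\bar c_J=\infty$. Choose positive levels in the order $\underline c_2,\bar c_1,\underline c_3,\bar c_2,\dots$ such that

$$\{V_{j+1}\le\underline c_{j+1}\}\subset\{V_j<\bar c_j\},\qquad\{V_j\le\bar c_j\}\subset\{V_{j+2}<\underline c_{j+2}\}.$$

The shells $\{\underline c_j<V_j<\bar c_j\}$ then cover $\mathbb R^n\setminus\{0\}$, and only consecutive shells meet.

Take nondecreasing $C^1$ functions $f_j$ with $f_j(0)=0$ such that, for $s>0$, we have $f_j'(s)>0$ exactly on $(\underline c_j,\bar c_j)$. Arrange that $f_1(s)=s$ for small $s$ and $f_J(s)=s-\sum_{j<J}\sup f_j$ for large $s$. Then $\tilde V=\sum_jf_j(V_j)$ is positive, equals $V_1$ near zero, and equals $V_J$ near infinity. By adjacency, some input strictly decreases $\tilde V$ at each $x\ne0$.

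Construct such a transition from $V_-$ to $V_+$ and another from $V_+$ to $V_-$. There is $L>1$ such that both agree with their end functions outside the shell $1/L\le|x|\le L$. By compactness, there is $C>0$ such that $\tilde V\le C$ and $\inf_v\dot{\tilde V}(x,v)<-1/C$ on this shell.

ii) Let $N$ be a large integer with $\theta N\in\mathbb N$, and let $Q=2^N$. Let $\omega$ be the continuous piecewise power function with exponent $m_+$ on $[1,2^{\theta N}]$ and exponent $m_-$ on $[2^{\theta N},Q]$. Normalise it by $\omega(1)=1$ and extend it by $\omega(Qr)=Q^m\omega(r)$.

Where $\omega(|x|)=c|x|^{m_\pm}$, put $V=cV_\pm$. If $|x|$ is within a factor $L$ of a breakpoint $r_*$, put instead $V=\omega(r_*)\tilde V(x/r_*)$, with the appropriate transition. The definitions match because $r_*$ is a power of $2$. The resulting $V$ is $C^1$ and has degree $m$ to the base $Q$.

iii) Let $D(r)=\min_{r_*}|\ln(r/r_*)|$, and set

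$$\alpha_2=\omega\max\big\{1,\ C_1e^{-m_-D/2}\big\},\qquad\alpha_3=\omega\min\big\{m_\pm/T_\pm,\ C_1^{-1}e^{m_-D/2}\big\},$$

with the sign of the current piece. For $C_1\ge\max\{1,T_\pm/m_\pm\}$, both functions are continuous. Their logarithmic slopes are at least $m_-/2$, so they belong to $\mathcal K_\infty$.

Outside the transitions, the hypotheses give $V\le\alpha_2(|x|)$ and $\inf_v\dot V(x,v)<-\alpha_3(|x|)$. By i), the same holds inside the transitions for a sufficiently large $C_1$ that is independent of $N$. Thus (S) provides a design of order $\beta$.

Where $D$ exceeds a constant independent of $N$, we have $d\alpha_2/\alpha_3=T_\pm\,d\ln r$. The rest of $[1,Q]$ has bounded logarithmic length, and there $d\alpha_2/\alpha_3\le2m_+C_1^2\,d\ln r$. Hence

$$\int_1^Q\frac{d\alpha_2}{\alpha_3}\le\big(\theta T_++(1-\theta)T_-\big)\ln Q+O(1).$$

Use (12) and let $N\to\infty$. ∎

**Theorem 11 (Attainable Rates).** For $n\ge3$ and $\beta\in(0,1]$,

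$$\Lambda(n,\beta)\ge\frac{\kappa^{-(1+\beta)n}}{18n^3\beta}.$$

In particular, $\Lambda(n,0)=\infty$.

*Proof.* Let $m_+=1+\beta+\frac1{n+1}$, and take $P$ from Lemma 14 c). The tame CLF

$$V_+=\kappa^{-m_+(n+1)}(x^\top Px)^{m_+/2}$$

satisfies the inequalities of Lemma 10 with

$$T_+=\frac{\kappa^{m_+(n+1)}}{\gamma_{n+1}}\le3\kappa^3(n+1)\ln(n+1)\,\kappa^{(1+\beta)n}.$$

Fix a rational $\theta$ with $\beta/(m_+-1)<\theta<1$. Choose $m_-<1$ so close to $1$ that $\theta m_++(1-\theta)m_-\ge1+\beta$. Dividing the function of Lemma 9 by $\varepsilon$ gives a tame $V_-$ with $T_-=m_-\varepsilon$.

Since both functions are tame, they are linked, and Lemma 10 applies. Letting $\varepsilon\to0$ and then $\theta\downarrow\beta/(m_+-1)$ yields

$$\Lambda(n,\beta)\ge\frac{m_+-1}{\beta T_+}\ge\frac1{\beta(n+1)T_+}.$$

The bound follows from $3\kappa^3<18$ and $(n+1)^2\ln(n+1)\le n^3$. Finally, $\Lambda(n,0)\ge\Lambda(n,\beta)$ for every $\beta>0$. ∎

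### 3.3 Special Cases: Low Relative Degree and Quadratic Designs

For $n=2$, a trajectory can follow a circle around the origin, so no excursion is forced. A staircase-shaped $\alpha_3$ exploits this.

**Theorem 12.** For $n\le2$, designs with a locally Lipschitz $v_\mathrm L$ attain arbitrarily large rates. Hence $\Lambda(n,\beta)=\infty$ for all $\beta\in[0,1]$.

*Proof.* For $n=1$, the choice $V=x^2$, $v_\mathrm N=-\lambda x$ gives the rate $\lambda$.

Let $n=2$. Fix a base $Q\ge2$ and a small $\tau>0$, and put $E=[1/Q+\tau,1-\tau]$. Choose $\alpha_3\in\mathcal K_\infty$ of degree $4$ with $\alpha_3(1)=1$ and $\alpha_3(1/Q+\tau)=1/2$. Choose a smooth $h>0$ of degree $1$ with $h(r)=\sqrt{1-r^2}$ on $E$ and $\sqrt\tau\le h\le Q$ on $[1/Q,1]$. Define

$$\psi(z)=-\mathrm{sgn}(z)\,h(|z|),\qquad W(z)=\int_0^{|z|}\frac{2\alpha_3\big(\sqrt{r^2+h(r)^2}\big)}{h(r)}\,dr.$$

Then $W$ has degree $4$ and $\dot W(z,\psi(z))=-2\alpha_3(|(z,\psi(z))|)$.

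By Lemma 7 and (S), the function $V=W+\varepsilon U$ satisfies (2) with this $\alpha_3$ and with $\alpha_2(r)=W(r)+C\varepsilon r^4$, where $C=\sup U/|x|^4$. The function $w=\varepsilon(x_2^3-\psi(x_1)^3)$ is $C^1$, so $v_\mathrm L$ is locally Lipschitz.

On $E$ we have $W'/\alpha_3\le4/\sqrt{1-r^2}$. On the rest of $[1/Q,1]$ we have $\sqrt{r^2+h^2}\le Q^2$ and $\alpha_3(r)\ge Q^{-4}$, so $W'/\alpha_3\le2Q^{12}/\sqrt\tau$. Thus, for small $\tau$ and then small $\varepsilon$,

$$\int_1^Q\frac{d\alpha_2}{\alpha_3}=\int_{1/Q}^1\frac{d\alpha_2}{\alpha_3}\le2\pi+4Q^{12}\sqrt\tau+C\varepsilon Q^4\le7.$$

By (12), $\lambda\ge(\ln Q)/7$, and $Q$ is arbitrary. ∎

Theorems 4, 11 and 12 give the characterisation of $\Lambda$ announced in Section 1. For comparison, the quadratic case is solved exactly by a cheap-control argument, cf. [16].

**Lemma 13 (Quadratic Designs).** Let $n\ge2$. Every design with $V=x^\top Px$ satisfies $\nu_\mu(t)\ge c_0e^{-t/p_n}$ for all $t,\mu\ge0$. The supremum of the rates of these designs is $1/(2p_n)$, and linear feedback approaches it.

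*Proof.* On the hyperplane $\mathcal H=\{B^\top Px=0\}$, the derivative $\dot V$ does not depend on the input. Let $c>0$ be the largest constant with $\dot V\le-c|x|^2$ on $\mathcal H$. Then $\alpha_3(r)\le cr^2$.

Take $z_0$ as in Lemma 3, and consider the trajectory in $\mathcal H$ whose first $n-1$ coordinates start at $z_0$. It tends to zero, and its initial point minimises $V(z_0,\cdot)$. By (16),

$$V(z_0,0)\ge V(x(0))\ge c\int_0^\infty|x|^2dt\ge cp_n.$$

Hence $\alpha_2(r)\ge cp_nr^2\ge p_n\alpha_3(r)$, so $\dot\nu_\mu\ge-\nu_\mu/p_n$.

Conversely, let $V=z^\top\Pi z+\varepsilon(d^\top x)^2$. By (16), $\dot V=-|x|^2$ wherever $w=2\varepsilon\, d^\top x$ vanishes. Finsler's lemma gives a linear feedback satisfying (2) with $\alpha_3=(1-\varepsilon)r^2$ and $\alpha_2=(p_n+\varepsilon|d|^2)r^2$. Let $\varepsilon\to0$. ∎

Since $1/(2p_n)\ge4\kappa^{-2n}$, Theorem 4 shows that, for $n\ge3$, designs of order $1$ improve on this rate by at most the factor $6n^4$.

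## 4 Illustrative Example

The example in [1] has $n=2$, $\alpha_3(r)=r^2$ and $\alpha_2(r)=(1+1/\sqrt2)r^2$. Its rate is $1/(2+\sqrt2)\approx0.29$. Since $p_2=1$, no gain and no quadratic Lyapunov function raises this beyond $0.5$. Theorem 12 provides any rate.

One more integrator changes the situation. Here $p_3=1+\sqrt3$, so quadratic designs have rates below $0.19$. No design with a Lipschitz redesign term exceeds the rate $8$, however fast its nominal closed loop is.

For a quadratic $V$, halving the radius of the tube takes at least the time $2p_n\ln2$. Estimate (17) gives the following values.

| $n$ | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Halving time at least | 1.38 | 3.78 | 9.8 | 68 | 520 |

For arbitrary nonlinear designs of order $1$, formulas (6) and (11) give $\Lambda(12,1)<0.04$ and $\Lambda(20,1)<3\cdot10^{-5}$.

## Appendix

Let $n\ge2$. For $x\in\mathbb R^n$, write $z=(x_1,\dots,x_{n-1})$ and $z'=(x_2,\dots,x_n)$. Consider the linear-quadratic problem with dynamics $\dot z=z'$, input $x_n$ and cost $\int_0^\infty|x|^2dt$. The real Hurwitz polynomial

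$$d(s)=\prod_{j=1}^{n-1}\big(s-ie^{i\pi j/n}\big)=\sum_{j=1}^{n}d_js^{j-1}$$

has positive coefficients and satisfies $d(s)d(-s)=\sum_{j=0}^{n-1}(-s^2)^j$. By the return-difference identity [16], it is the optimal closed-loop polynomial. The Riccati equation for the value matrix $\Pi>0$ therefore reads

$$2z^\top\Pi z'+|x|^2=(d^\top x)^2\quad\text{for all }x\in\mathbb R^n,\tag{16}$$

where $d$ also denotes the coefficient vector. Optimal trajectories are those with $d^\top x^*\equiv0$. Put

$$p_n=\lambda_{\max}(\Pi),\qquad\gamma_n=\frac1{3n\ln n}.$$

**Lemma 14.**

a) $\kappa^{2n}/(7n)\le p_n\le\kappa^{2n}/8$.

b) Optimal trajectories satisfy $\|x^*\|_{L^\infty}^2\le2n\|x^*\|_{L^2}^2$ and $\|e^{\gamma_nt}x^*\|_{L^2}\le2\|x^*\|_{L^2}$.

c) There are a linear feedback on $\mathbb R^n$ and a matrix $P$ with $|x|^2\le x^\top Px\le\kappa^{2n+2}|x|^2$ such that $\frac d{dt}x^\top Px<-2\gamma_{n+1}x^\top Px$ for $x\ne0$.

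*Proof.* a) Let $\sigma_j=\sin(\pi j/n)$. Then $d(1)^2=\prod_{j=1}^{n-1}(2+2\sigma_j)\ge\prod_j4\sigma_j^2=n^2$. Evaluating (16) at $x=(1,\dots,1)$ gives

$$p_n\ge\frac{d(1)^2-n}{2(n-1)}\ge\frac{d(1)^2}{2n}.\tag{17}$$

Comparing coefficients in (16) gives $\Pi_{i,j-1}+\Pi_{i-1,j}=d_id_j$ for $i<j$, where entries out of range are zero. Thus $\Pi_{ii}=\sum_{l\ge0}(-1)^ld_{i-l}d_{i+1+l}$, and

$$p_n\le\operatorname{tr}\Pi\le\Big(\sum_{i\text{ even}}d_i\Big)\Big(\sum_{j\text{ odd}}d_j\Big)\le\frac{d(1)^2}4.$$

On $[0,\pi]$, the function $\ln(2+2\sin s)$ has integral $4G$ and second derivative in $[-1,0]$. The error formula for the trapezoidal rule yields

$$e^{-\pi^2/(12n)}\kappa^{2n}\le2d(1)^2\le\kappa^{2n}.$$

Both bounds follow.

b) Each component $f$ of $x^*$ lies in the solution space of the differential equation with characteristic polynomial $d$. Equip this space with the inner product of $L^2(0,\infty)$. The quadratic form $f(0)^2=-2\langle\dot f,f\rangle$ is nonnegative and has trace $2\sum_j\sigma_j\le2n$. Hence $f(0)^2\le2n\|f\|^2$. Shifting time and summing over components gives the first claim.

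For the second claim, $\sin\pi s\ge\pi s(1-s)$ on $[0,1]$ gives

$$\sum_j\frac1{\sigma_j}\le\frac{2n}\pi\sum_{j<n}\frac1j\le\frac{2n}\pi\log_2n\le n\ln n.$$

So $\sum_j\gamma_n/\sigma_j\le1/3$. By convexity of its logarithm, $(1+s)/(1-s)$ is at most $2^{3s}$ on $[0,1/3]$. Therefore

$$\Big|\frac{d(-s)}{d(s)}\Big|\le\prod_j\frac{\sigma_j+\gamma_n}{\sigma_j-\gamma_n}\le2\qquad\text{for }\operatorname{Re}s=-\gamma_n.$$

The Laplace transform of $f$ is $F=h/d$, with a real polynomial $h$ of lower degree than $d$. Let $\tilde f$ have the transform $\tilde F(s)=h(-s)/d(s)$. Then $\|\tilde f\|=\|f\|$ and $F(s)=\tilde F(-s)\,d(-s)/d(s)$. Plancherel's theorem gives

$$\|e^{\gamma_nt}f\|\le2\|e^{-\gamma_nt}\tilde f\|\le2\|f\|.$$

c) Use the optimal feedback $v$ of the problem with $n+1$ in place of $n$, whose state lies in $\mathbb R^n$. Along its closed loop, put $\hat x=(x,v(x))$ and define

$$x(0)^\top Px(0)=2\int_0^\infty e^{2\gamma_{n+1}t}|\hat x|^2dt.$$

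The lower bound follows from $|x(0)|^2=-2\int_0^\infty x^\top\dot x\,dt\le2\int_0^\infty|\hat x|^2dt$. By a) and b), $x^\top Px\le8p_{n+1}|x|^2\le\kappa^{2n+2}|x|^2$. Finally, $\frac d{dt}x^\top Px=-2\gamma_{n+1}x^\top Px-2|\hat x|^2$. ∎
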